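# Private Sketches for Queries of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each member of a population publishes one privatized message about a personal record $x$. An analyst later picks a parameter $y$ and wants the fraction of records that satisfy $F(x,y)=1$. Sketches answer *equality queries*, of the form $f(x)=g(y)$, with an error that does not depend on the length of the record. Mishra and Sandler asked which other queries can be reduced to a few such queries, and whether some query language describes them.

We answer this for Boolean queries computed by circuits of bounded treewidth. If *any* non-interactive locally private scheme answers such a query on $k$ bits with $M$ users, then the query is exactly a signed sum of $k^{\mathrm{polylog}(M)}$ equality queries. The sum can be found in that much time, and it gives an unbiased scheme in which each user publishes one bit. The degree of the polylogarithm depends on the treewidth. For a fixed sentence of monadic second-order logic over trees we obtain a decidable dichotomy: either polynomially many equality queries and users suffice, or every such scheme needs $2^{\Omega(\sqrt k)}$ users in the worst case. The same analysis shows that quantum and classical randomized communication are polynomially related, up to factors of $\log k$, for total functions of bounded circuit treewidth.

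## 1 Introduction

A person who trusts no one with their data can still contribute to statistics by publishing a randomized description of it. Ideally this is done once, without interaction, and before the analyst has settled on a question. The cost is measured in users, since each message is so noisy that many must be combined. We would like to know which queries are affordable and how to answer them.

The oldest method is randomized response [22], in which each bit is flipped independently. Its natural estimator for a conjunction has an error exponential in the number of bits involved.

Mishra and Sandler [15] removed this dependence by sketching a whole set of attributes at once. They then expressed means, intervals and several other queries through a few conjunctive queries, one example at a time. They closed by asking for a formal description of the queries that can be treated this way, preferably as a query language. They also asked how much is gained by sketching arbitrary functions of a profile.

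Edmonds, Nikolov and Ullman [9] later showed that the number of users needed for any family of linear queries is governed by the approximate $\gamma_2$ norm of its matrix. However, both the norm and the mechanism come from a semidefinite program over the whole matrix, which has $2^k$ entries for a query on $k$ bits. The norm also does not reveal what an affordable query looks like.

In this paper we work from a short description of the query. For circuits of bounded treewidth, we show that set disjointness is the only obstacle to answering a query. When it is absent, sketches of explicit functions of the profile suffice.

**Our Contributions** A *plan of length $L$* writes $F$ exactly as a signed sum of $L$ equality queries. A plan gives a one-bit scheme for $O(L^2)$ users. Let $M(F)$ be the number of users that the best scheme of any kind needs, for constant privacy and error.

We consider queries computed by read-once formulas whose wires take at most $w$ values. For constant $w$ this covers all circuits of bounded treewidth. It includes easy queries, such as intervals and $a+b<c$, and hard ones, such as inner products and conjunctions over a subset chosen by the analyst. Below, $C$ depends only on $w$.

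1. *A compiler that competes with every scheme* (Theorem 4.3). We define an integer $s$ that can be computed from the formula in polynomial time. We construct a plan of length $k^{C(s^2+1)}$ and prove that $s\le C(\log 2M(F))^C$. This holds for each individual query, with no uniformity or symmetry assumption. A superpolynomial loss in the length of the plan is unavoidable, and the conclusion fails for unrestricted queries (Section 5).

2. *A query language* (Theorem 4.4). We give a decidable condition on sentences of monadic second-order logic (MSO) over trees. A sentence that meets it has plans of length polynomial in $k$. Every other sentence needs $2^{\Omega(\sqrt k)}$ users on some trees. So the language is maximal within MSO, even if sketches are replaced by any other non-interactive scheme.

3. *Quantum versus classical communication* (Theorem 4.5). If a query of width $w$ has a quantum protocol with $Q$ qubits, then it can be decided with $C(Q+1)^C\log^4k$ adaptive equality tests.

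**Related Work** Earlier results of this type can be grouped by the structure they assume: (a) composition with a fixed gadget, (b) symmetry or two-valued gates, or (c) a finite automaton on words.

In the first group, Chattopadhyay, Dahiya and Lovett [7] show that the exact and approximate numbers of subcubes needed to express a Boolean function are quasi-polynomially related, up to the dependence on the number of bits. They also relate quantum and classical communication for functions composed with a small equality gadget. Bhattacharya et al. [3] do so for the AND gadget. These results allow any outer function, but they fix how the bits of the two parties meet. We allow any division of the bits and restrict the circuit, so the classes are incomparable.

The second group includes Razborov's bounds for symmetric predicates [18] and bounds for read-once AND–OR formulas [13]. With more than two values on a wire, part of a value can be cheap to learn and can control where the expensive part is used. This is the main difficulty that we face.

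In the third group, Tesson and Thérien [20] classify the communication complexity of regular languages under a worst-case division of the positions. Aaronson, Grier and Schaeffer [1] classify their quantum query complexity. Pumping one hard gadget, as we do in Section 4.1, is familiar from both papers.

Equality queries are the blocky matrices of [11]. We use Huang's sensitivity theorem [12], Sherstov's pattern matrices [19], Brent's balancing [6], and classical arguments about certificates [4, 16]. The main new steps are the expansion in Lemma 3.3 and the embedding in Lemma 4.2.

## 2 Preliminaries

A *query* is a total Boolean function $F(x,y)$ of two bit strings, the *profile* $x$ and the *parameter* $y$. They have $k\ge2$ bits in all, and we call $z=(x,y)$ an *input*. For profiles $x_1,\dots,x_M$, the true answer is $r(y)=\frac1M\sum_iF(x_i,y)$. Logarithms are binary, and $[\cdot]$ denotes the indicator of a condition.

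A *scheme* has a public random string. Given this string, each user $i$ independently publishes a message $\sigma$ from a countable set, with probability $A_i(\sigma\mid x_i)$. The analyst computes an estimate $\hat r(y)$ from $y$, the string and the messages. We use the privacy definition of [10, 15].

**Definition 1** *A scheme is $\epsilon$-private if $A_i(\sigma\mid x)\le(1+\epsilon)A_i(\sigma\mid x')$ for all $i,\sigma,x,x'$ and every public string. It is accurate if $\mathbb E|\hat r(y)-r(y)|\le1/10$ for all profiles and each $y$. We let $M(F)$ be the least number of users for which a $1$-private accurate scheme exists.*

**Plans** An *equality query* is a function $[f(x)=g(y)]$, where the *keys* $f(x)$ and $g(y)$ are bit strings of a fixed length. When $f$ selects a subset of the bits, this is a conjunctive query in the sense of [15]. A product of equality queries is an equality query, since keys can be concatenated. A *plan of length $L$* is an identity

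$$F(x,y)=\sum_{j=1}^Lc_j\,[f_j(x)=g_j(y)],\qquad c_j\in\{-1,1\}.$$

**Formulas** A *formula of width $w\ge 2$* is a rooted binary tree whose leaves are the $k$ bits, each appearing once. Each node $\nu$ has a set $Q_\nu$ of at most $w$ *states*. The state of a leaf is a function of its bit. The state of an inner node is a function $\tau_\nu$ of the states of its two children. The output is a function of the state of the root.

The *height* is the largest number of inner nodes on a path from the root. Two distinct nodes are *incomparable* if neither is an ancestor of the other. A Boolean circuit of treewidth $t$, with one input gate per bit, has a formula of width $2^{2^{O(t)}}$ [5].

A *context* is a subtree from which a smaller subtree has been removed, leaving a *hole*. Once its bits are fixed, a context maps states at the hole to states at its top. A *region* is a subtree or a context. The following standard lemma is proved in Appendix A.

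**Lemma 2.1 (Balancing)** *A formula of width $w$ can be converted in polynomial time into an equivalent formula of width $w^w$ and height $O(\log k)$. Each new node is a region of the old tree, and its state is the state or the map that this region computes. Incomparable new nodes are disjoint regions.*

**Disjointness** We say that $F$ *contains disjointness of size $m$* if there are maps $\alpha\mapsto x(\alpha)$ and $\beta\mapsto y(\beta)$, defined on subsets of $\{1,\dots,m\}$, with the following property. The function $F(x(\alpha),y(\beta))$ takes one value whenever $|\alpha\cap\beta|=0$, and the other value whenever $|\alpha\cap\beta|=1$. Let $m(F)$ be the largest such $m$.

**Lemma 2.2 (Disjointness needs many users)** *There is an absolute constant $c>0$ such that, if $m(F)\ge4$, every $\epsilon$-private accurate scheme has at least $2^{c\sqrt{m(F)}}/(3+3\epsilon)$ users. In particular, $m(F)=O(\log^2 2M(F))$.*

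This is a variant of the bound for marginals in [9]. We need it for one parameter at a time and with no assumption on larger intersections, so we give a proof in Appendix B.

## 3 Plans

In this section we turn a formula into a plan. Throughout, the formula has width $w$ and height $h$.

**Intuition** Consider comparing two integers with a balanced tree whose states are $<$, $=$ and $>$. An equality query tells us whether a node is in state $=$, but it does not separate $<$ from $>$. Each state thus has a visible part and a hidden part. The comparison is easy because, among incomparable nodes, the hidden part matters in at most one: the node that contains the leading difference.

We apply this view to an arbitrary formula. We start from a crude evaluation that replaces every hidden part by a default value, and we correct it by inclusion–exclusion. If hidden parts never matter in many places at once, then nearly all the correction terms vanish. Section 4 proves that if they do matter in many places, then no scheme can succeed with few users.

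**Twins** Write $q_\nu(u,v)$ for the state of $\nu$ when the profile bits below it are $u$ and the parameter bits below it are $v$. A state of this form is *reachable*. A *square* at $\nu$ is a tuple

$$\big(q_\nu(u,v),\ q_\nu(u,v'),\ q_\nu(u',v),\ q_\nu(u',v')\big).$$

A set $P\subseteq Q_\nu$ is *closed* if it contains the fourth entry of every square whose first three entries it contains.

For a reachable state $p$, let $P_0(p)=\{p\}$. Let $P_{r+1}(p)$ consist of the fourth entries of the squares whose first three entries lie in $P_r(p)$. These sets increase with $r$, because $(a,a,a,a)$ is a square for every reachable $a$. Hence $\mathrm{cl}(p)=P_{w-1}(p)$ is the least closed set containing $p$.

Two reachable states are *twins* if they belong to the same closed sets. This happens exactly when each lies in the closure of the other. Twins form equivalence *classes*, and we fix a representative of each class. The state of a leaf depends on only one party, so at a leaf every set is closed and every class is a single state.

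An *edit* of an input consists of a set of incomparable nodes and a new reachable state for each of them. It can be realized by changing only the bits below these nodes. It is a *twin edit* if each new state is a twin of the old one, and it *flips* if it changes the output. Several edits are *independent* if nodes from different edits are always incomparable.

**Definition 2** *The twin sensitivity $s$ of a formula is the largest number, over all inputs, of independent one-node twin edits that each flip. We write $b$ for the same maximum when edits may have any number of nodes.*

**The Compiling Algorithm** A *crown* is a set $T$ of inner nodes that contains all ancestors of its members. Its *tips* are the members with no child in $T$. Its *boundary* $\partial T$ consists of the nodes outside $T$ whose proper ancestors all lie in $T$. The boundary has $|T|+1$ nodes and meets every root-to-leaf path once.

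For an input $z$ and a set $A$ of inner nodes, define $G_z(A)$ to be the output of the following evaluation. A node outside $A$ takes the representative of its true class. A node $\nu\in A$ applies $\tau_\nu$ to the values of its children. Put

$$\Delta_z(T)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}\,G_z(A).\tag{1}$$

---

**Algorithm 1** COMPILE

**Input:** A formula for $F$. **Output:** A plan for $F$.

1. Compute the classes at every node, and compute $s$.
2. **for** each crown $T$ with at most $s^2$ tips, and each assignment $\kappa$ of classes to $\partial T$ **do**
3. &emsp;Compute the integer $\Delta=\Delta_z(T)$ for an input $z$ that agrees with $\kappa$.
4. &emsp;Expand $\prod_{\nu\in\partial T}[q_\nu\in\kappa_\nu]$ into signed equality queries, using Lemma 3.1.
5. &emsp;Output $|\Delta|$ copies of this expansion, multiplied by the sign of $\Delta$.
6. **end for**

---

**Analysis of the algorithm** We first show that classes can be read by equality queries and are respected by the gates. We then show that the omitted terms vanish. Finally, we count the terms that remain.

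**Lemma 3.1 (Classes are visible)** *The class of a node is determined by at most $w$ equality queries, whose keys are computable in time polynomial in $k$. The indicator of a class is a signed sum of at most $2^w$ equality queries.*

**Proof.** Let $P$ be closed, and put $N(u)=\{v:q_\nu(u,v)\in P\}$. Closedness says that any two of these sets are equal or disjoint.

Let $f(u)$ be the lexicographically first element of $N(u)$. Let $g(v)=f(u)$ for any $u$ with $v\in N(u)$. Where $f$ or $g$ is undefined, use two distinct special keys. Then $[q_\nu\in P]=[f(u)=g(v)]$.

To decide whether a partial assignment can be completed to reach $P$, propagate the sets of possible states up the tree. Both keys can therefore be computed one bit at a time.

The tests $[q_\nu\in\mathrm{cl}(p)]$, for reachable $p$, determine the class. So the indicator of a class is a product of at most $w$ factors, each a test or one minus a test. Expanding this product proves the last claim. ■

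**Lemma 3.2 (Gates respect classes)** *If the states of the children of $\nu$ are replaced by twins, then the state of $\nu$ is replaced by a twin.*

**Proof.** It suffices to change one child at a time. Fix the bits below the second child, and let its state be $p$. Each square at the first child then gives a square at $\nu$ under the map $a\mapsto\tau_\nu(a,p)$. So the preimage of a closed set under this map is closed, and it cannot separate twins. The other child is symmetric. ■

Consequently, in the evaluation $G_z(A)$ every node takes a twin of its true state. Also, the classes on the boundary of a crown $T$ determine the classes on $T$, and hence determine $\Delta_z(T)$. Thus step 3 is well defined.

**Lemma 3.3 (Correctness of the algorithm)** *For every input $z$ we have $F(z)=\sum_T\Delta_z(T)$, where $T$ ranges over the crowns with at most $s^2$ tips.*

**Proof.** Classes at leaves are single states, so $G_z(A)=F(z)$ when $A$ is the set of all inner nodes. By Möbius inversion, $F(z)$ is the sum of $\Delta_z(T)$ over all sets $T$ of inner nodes. We show that the terms not listed in the lemma are zero.

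If $T$ is not a crown, it contains a node $\nu$ whose parent lies outside $T$. For every $A\subseteq T$ this parent takes its representative. So adding or removing $\nu$ does not change $G_z(A)$, and the terms of (1) cancel in pairs.

Now let $T$ be a crown with $n>s^2$ tips. Fix a set $A_0$ of members of $T$ that are not tips. For a set $A_1$ of tips, put $H(A_1)=G_z(A_0\cup A_1)$. This is a Boolean function of $n$ bits. We claim that its ordinary sensitivity is at most $s$.

Let $U$ consist of the nodes outside $A_0$ whose proper ancestors all lie in $A_0$. These nodes are incomparable and meet every root-to-leaf path. Above $U$, the evaluation follows the original formula. Fix $A_1$. The values taken on $U$ are reachable, so some input $z'$ has exactly these states on $U$. Then $F(z')=H(A_1)$.

Consider adding a tip to $A_1$ or removing it.

- If the tip is outside $U$, it has a proper ancestor outside $A_0$. That ancestor is not a tip, so it takes its representative, and the output does not change.
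- If the tip is in $U$, its value is replaced by a twin and the other values on $U$ stay the same. This is a one-node twin edit of $z'$.

Edits of the second kind are independent, so at most $s$ of them flip. This proves the claim.

Huang's theorem [12] states that a Boolean function of sensitivity at most $s$ has degree at most $s^2$ as a real multilinear polynomial. Since $n>s^2$, the top coefficient $\sum_{A_1}(-1)^{n-|A_1|}H(A_1)$ is zero. Summing over $A_0$ with the signs in (1) gives $\Delta_z(T)=0$. ■

**Lemma 3.4 (Length and running time)** *The plan has length at most $k^{s^2}(w2^{w+1})^{s^2h+1}$. For fixed $w$, the number $s$ is computable in time polynomial in $k$, and the algorithm runs in time polynomial in $k$ and this bound.*

**Proof.** A crown is determined by its tips, and there are $k-1$ inner nodes. So we use at most $k^{s^2}$ crowns, each with $|T|\le s^2h$. A crown has at most $w^{|T|+1}$ assignments. Each assignment expands into at most $2^{w(|T|+1)}$ terms, and $|\Delta|\le2^{|T|}$. Multiplying gives the bound.

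It remains to implement step 1. The squares at an inner node arise by applying $\tau_\nu$ entrywise to a square from each child. The squares then give the closures and the classes.

For a reachable $p\in Q_\nu$ and a set $X\subseteq Q_\nu\setminus\{p\}$, consider the assignments below $\nu$ that give it state $p$. Let $V(\nu,p,X)$ be the largest number, over these assignments, of independent one-node twin edits that each move the state of $\nu$ into $X$. At a leaf this is $0$. At an inner node with children $\nu_1,\nu_2$, it is the larger of $[X\text{ contains a twin of }p]$ and

$$\max_{\tau_\nu(p_1,p_2)=p}\ V\big(\nu_1,p_1,\{a:\tau_\nu(a,p_2)\in X\}\big)+V\big(\nu_2,p_2,\{a:\tau_\nu(p_1,a)\in X\}\big),$$

where $p_1,p_2$ are reachable. Finally, $s$ is the maximum of $V(\text{root},p,X)$ over $p$, where $X$ is the set of states whose output differs from that of $p$. ■

## 4 Utility

We first turn a plan into a scheme, and then compare that scheme with all others. Any sketch for equality queries would do, including that of [15]. We use a one-bit version in the style of Bassily and Smith [2], which needs no cryptographic assumption.

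---

**Algorithm 2** PUBLISH AND ANSWER

**Input:** A plan of length $L$, and $0<\epsilon\le1$.

1. The public string gives each user $i$ an independent uniform index $j_i\in\{1,\dots,L\}$. It also gives the function $H_i(a)=(-1)^{\langle\rho_i,a\rangle}$ on keys, for an independent uniform bit string $\rho_i$.
2. User $i$ computes $H_i(f_{j_i}(x_i))$, negates it with probability $1/(2+\epsilon)$, and publishes the result $\sigma_i$.
3. Given $y$, report $\displaystyle\hat r(y)=\frac{L(2+\epsilon)}{\epsilon M}\sum_ic_{j_i}\,\sigma_i\,H_i(g_{j_i}(y))$.

---

**Lemma 4.1 (Guarantee for Algorithm 2)** *The scheme is $\epsilon$-private and unbiased. With $O(L^2\log(2/\delta)/(\epsilon\eta)^2)$ users, each answer has error at most $\eta$ with probability at least $1-\delta$.*

**Proof.** The two possible messages have probabilities $\frac1{2+\epsilon}$ and $\frac{1+\epsilon}{2+\epsilon}$, which gives privacy. We have $\mathbb E[H_i(a)H_i(a')]=[a=a']$, and the random negation multiplies expectations by $\frac{\epsilon}{2+\epsilon}$. So $\hat r(y)$ is an average of independent terms with means $F(x_i,y)$ and absolute values at most $3L/\epsilon$. Hoeffding's inequality completes the proof. ■

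We now show that a large twin sensitivity forces disjointness. A square resembles one coordinate of disjointness, with three harmless entries and one that changes the output. There are two obstacles. A twin may be reached only after several rounds of completing squares. Moreover, entries that are harmless alone may interfere with each other when used at many nodes. We handle both by induction on the number of rounds.

**Lemma 4.2 (Twins force disjointness)** *Every formula of width $w$ for $F$ satisfies $s\le b<(24\,m(F)+8)^{w-1}$.*

**Proof.** Write $m=m(F)$. An edit has *level $r$* if at each of its nodes the old state $p$ is replaced by a member of $P_r(p)$. Let $b_r$ be the largest number, over all inputs, of independent edits of level $r$ that each flip. Then $b_0=0$ and $s\le b\le b_{w-1}$. We prove that

$$b_{r+1}\le(8b_r+1)(3m+1).\tag{2}$$

This gives $b_{r+1}+1\le(24m+8)(b_r+1)$, and the lemma follows.

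Put $N=8b_r+1$. Take an input $z$ with $n=b_{r+1}$ independent flipping edits of level $r+1$, on node sets $B_1,\dots,B_n$. We may assume $n\ge N$, since otherwise (2) holds. Let $z_i$ be an input obtained from $z$ by applying the $i$th edit. The inputs $z$ and $z_i$ have the same states on $B_j$ for $j\ne i$.

Call a set of incomparable nodes *quiet* at an input if no edit of level $r$ inside the set flips. Give each index $i$ an independent uniform color $c(i)$ out of $N$ colors. Let $U_c$ be the union of the sets $B_i$ of color $c$. Call $i$ *good* if

- (i) $U_{c(i)}$ is quiet at $z$, and
- (ii) $U_{c(i)}\setminus B_i$ is quiet at $z_i$.

*Many indices are good.* At most $b_r$ of the sets $U_c$ are not quiet at $z$. If $n_c$ indices have color $c$, then by Cauchy–Schwarz at most $(b_r\sum_cn_c^2)^{1/2}$ indices violate (i). We have

$$\mathbb E\sum_cn_c^2\le n+\frac{n^2}N\le\frac{2n^2}N.$$

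So the expected number of indices violating (i) is at most $n\sqrt{2b_r/N}\le n/2$.

For (ii), condition on the colors of all indices other than $i$. This fixes the $N$ sets $U_c\setminus B_i$, and at most $b_r$ of them are not quiet at $z_i$. So $i$ violates (ii) with probability at most $b_r/N\le1/8$.

Some coloring therefore has at least $3n/8$ good indices. Hence there is a set $I$ of at least $n/(3N)$ good indices that share a color $c$.

*The good indices give disjointness.* For $i\in I$ and $\nu\in B_i$, let $p$ be the state of $\nu$ in $z$. Choose $u,u',v,v'$ below $\nu$ so that the first three entries of their square lie in $P_r(p)$, and the fourth is the state of $\nu$ in $z_i$.

Given $\alpha\subseteq I$, the profile $x(\alpha)$ uses $u'$ below $\nu$ if $i\in\alpha$, and $u$ otherwise. Given $\beta\subseteq I$, the parameter $y(\beta)$ chooses between $v'$ and $v$ in the same way. All other bits are as in $z$.

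If $\alpha\cap\beta=\emptyset$, the resulting states form an edit of $z$ of level $r$ inside $U_c$. By (i), the output is $F(z)$. If $\alpha\cap\beta=\{i\}$, they form an edit of $z_i$ of level $r$ inside $U_c\setminus B_i$. By (ii), the output is $F(z_i)\ne F(z)$. Hence $|I|\le m$, so $n\le3Nm$, which proves (2). ■

**Theorem 4.3 (Sketches compete with every scheme)** *For every $w$ there is a constant $C$ with the following property. Given a formula of width $w$ for a query $F$ on $k$ bits, one can compute in polynomial time an integer $s$ such that:*

- *(a) a plan for $F$ of length at most $k^{C(s^2+1)}$ can be constructed in that much time, with keys computable in time polynomial in $k$;*
- *(b) $s\le C(\log2M(F))^C$.*

*In particular, for constant privacy and error, $F$ has an unbiased one-bit scheme whose number of users and running time are $k^{\mathrm{polylog}(M(F))}$.*

**Proof.** Balance the formula using Lemma 2.1, and let $s$ be the twin sensitivity of the result. Its width is $w^w$ and its height is $O(\log k)$. Part (a) follows from Lemmas 3.1, 3.3 and 3.4. Part (b) follows from Lemmas 4.2 and 2.2. Lemma 4.1 supplies the scheme. ■

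### 4.1 A query language

A *schema* is a binary tree with public labels from a finite alphabet. Each leaf carries one bit, and its label says whether the bit belongs to the profile or to the parameter. An MSO sentence about the labels and bits defines a query $F_t$ on each schema $t$. This covers regular expressions on aligned strings, addition and comparison of binary integers, and regular conditions on nested records.

Such a sentence can be converted effectively into a deterministic bottom-up tree automaton [21]. We take the minimal one, with state set $Q$. Thus every state is reached by some schema and input, and any two states are distinguished by some context with fixed bits. The automaton gives each $F_t$ a formula in which every node has state set $Q$.

A context $c$ with profile bits $u$ and parameter bits $v$ computes a map $c[u,v]:Q\to Q$. These maps form a finite monoid $S$ under composition. An element $e$ is *idempotent* if $ee=e$.

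**Definition 3** *A sentence is safe if, for every idempotent $e\in S$, every context $c$ and all $u,u',v,v'$,*

$$e\,c[u,v]\,e=e\,c[u,v']\,e=e\,c[u',v]\,e=e\quad\Longrightarrow\quad e\,c[u',v']\,e=e.$$

**Theorem 4.4 (Dichotomy)** *It is decidable whether an MSO sentence is safe. Moreover, with constants that depend on the sentence:*

- *(a) If it is safe, then for every schema $t$ with $k$ leaves, $F_t$ has a plan of length $k^{O(1)}$ that can be found in polynomial time. Hence $M(F_t)=k^{O(1)}$.*
- *(b) If it is not safe, then for every large $k$ some schema $t$ with at most $k$ leaves has $M(F_t)\ge2^{\Omega(\sqrt k)}$.*

**Proof.** *Decidability.* The squares of all schemas form a subset of $Q^4$. We compute it by starting with the squares of leaves and closing under the transitions, applied entrywise. This gives the quadruples $(c[u,v],c[u,v'],c[u',v],c[u',v'])$ for the contexts whose hole is a child of the root. These quadruples generate the submonoid of $S^4$ that arises from all contexts. Safety is a condition on this finite set.

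*Part (b).* Take a violation of safety, and put $e'=e\,c[u',v']\,e\ne e$. Stack $m$ copies of $c$. Above, between and below them, place contexts with fixed bits that compute $e$. In copy $i$, the profile uses $u'$ if $i\in\alpha$ and $u$ otherwise. The parameter uses $v'$ if $i\in\beta$ and $v$ otherwise.

The stack computes $e$ if $\alpha\cap\beta=\emptyset$, and it computes $e'$ if $|\alpha\cap\beta|=1$. Choose $q$ with $e(q)\ne e'(q)$. Fill the hole with a fixed tree that reaches $q$, and put on top a fixed context that distinguishes $e(q)$ from $e'(q)$. The resulting query has $O(m)$ bits and contains disjointness of size $m$. Lemma 2.2 applies.

*Part (a).* By Lemma 3.4, it suffices to bound the twin sensitivity $s$ of the balanced formula independently of $t$. Take an input with $s\ge2$ independent flipping one-node twin edits. By Lemma 2.1, they take place at $s$ disjoint regions of $t$, which we call *marked*.

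Walk down from the root of $t$ as long as the current subtree contains at least two marked regions. If the current node is the top of a marked region, that region must be a context, and we move to its hole. Otherwise we move to a child whose subtree contains at least half of the remaining marked regions.

No step splits a marked region, and each step keeps at least half of them. So at least $\log s$ steps leave a marked region behind. Put a cut at the root and after each of these steps. The context between any two cuts then contains a whole marked region.

Color each pair of cuts by the element of $S$ that the context between them computes on our input. If $s$ exceeds a constant depending only on $|S|$, Ramsey's theorem gives four cuts all of whose pairs have the same color $e$. Then $e$ is idempotent, and we have three consecutive contexts that each compute $e$.

Choose a marked region inside the middle context, and fix all bits outside this region. The map computed by the middle context is now a function $\phi(p)$ of the state $p$ of the region. By safety, the set

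$$P=\{p:e\,\phi(p)\,e=e\}$$

is closed. It contains the current state of the region, so it contains every twin of that state. No twin edit of the region can therefore change the map computed by the three contexts together. This contradicts the choice of a flipping edit. ■

### 4.2 Communication

Twin sensitivity also controls the cost of evaluating $F$ when one party holds $x$ and another holds $y$. An *equality test* tells both parties the value of an equality query. The following theorem is proved in Appendix C.

**Theorem 4.5 (Quantum and classical communication)** *For every $w$ there is a constant $C$ with the following property. Suppose that a query $F$ on $k$ bits has a formula of width $w$, and has a bounded-error quantum protocol with $Q$ qubits and any prior entanglement. Then $F$ can be decided deterministically with $n\le C(Q+1)^C\log^4k$ adaptive equality tests. Hence it has a classical public-coin protocol with $O(n\log2n)$ bits.*

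## 5 Conclusions and open problems

For queries of bounded treewidth, one easily computed integer determines both the number of equality queries and the number of users needed, up to a quasi-polynomial in these numbers and $k$. Within MSO, the safe sentences are exactly those that polynomially many users can answer.

The loss in Theorem 4.3 cannot be made polynomial for exact plans. Disjointness on $n$ coordinates has a formula of width $2$. It can be answered with $2^{O(\sqrt n\log n)}$ users by polynomial approximation [9, 17]. Its matrix has trace norm $5^{n/2}$, while an equality query on the same inputs has trace norm at most $2^n$. So every plan has length at least $(\sqrt5/2)^n$.

Some restriction on the query is also necessary. Cheung et al. [8] give queries with randomized communication $O(\log k)$ and $\gamma_2$ norm $2^{\Omega(k)}$. These need only polynomially many users [9, 14]. Their plans are exponentially long, since an equality query has $\gamma_2$ norm at most $1$.

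Several questions remain. Our exponents grow quickly with the width, and we do not know whether the degree of the polylogarithm can be made absolute. It would be useful to have an efficient scheme, possibly biased, that needs only $\mathrm{poly}(M(F),k)$ users. Finally, we would like to know which safe sentences can be answered with a number of users independent of $k$.

## A Proof of Lemma 2.1

We split regions recursively, starting from the whole tree. A region with one bit becomes a leaf of the new formula. Consider a region with $n\ge2$ bits.

If it is a subtree, descend through heavier children until reaching a node with at most $2n/3$ bits below it. That node has at least $n/3$ bits below it. Split the region into the subtree of that node and the remaining context.

If it is a context, its bits lie in the subtrees that hang off the path to the hole. Choose a hanging subtree such that those above it hold at most $n/2$ bits, and so do those below it. First split off the context above its parent. Then split the remainder into the chosen subtree and the context below its parent. Finally, if the chosen subtree has more than one bit, split it as in the previous case. A split with an empty part is skipped, and its table is absorbed into the next node.

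After at most three levels, every part has at most $2n/3$ bits. So the height is $O(\log k)$. At each split the two parts are disjoint, and their states determine the state of the whole. A subtree has at most $w$ states and a context has at most $w^w$. ■

## B Proof of Lemma 2.2

We use the pattern matrix method [19]. After complementing $F$ if necessary, its value is $0$ on disjoint sets and $1$ on sets that meet once. Let $n=\lfloor m(F)/4\rfloor$, and name $4n$ of the coordinates by triples in $\{1,\dots,n\}\times\{1,2\}\times\{\pm1\}$.

A string $u\in\{\pm1\}^{n\times2}$ encodes the set $\alpha$ of all triples $(i,j,u_{ij})$. A sequence $v=(j_i,\xi_i)_{i\le n}$ encodes the set $\beta$ of all triples $(i,j_i,\xi_i)$. We write $F(u,v)$ for the corresponding value of the query. Put $\zeta_i(u,v)=[u_{ij_i}=\xi_i]$, so that $|\alpha\cap\beta|=\sum_i\zeta_i$.

For uniform $u$ and $v$, let $p(\zeta)=\mathbb E[F\mid\zeta]\in[0,1]$. This function is $0$ at the origin and $1$ at the unit vectors. Let $d$ be the least degree of a polynomial that is within $1/3$ of $p$ on $\{0,1\}^n$. Such a polynomial has values in $[-1/3,4/3]$, is at most $1/3$ at the origin, and is at least $2/3$ at the unit vectors. Any polynomial with these properties has degree $\Omega(\sqrt n)$ [17]. So $d\ge1$ and $d=\Omega(\sqrt n)$.

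By linear programming duality, there is a function $\phi$ on $\{0,1\}^n$ that is orthogonal to all polynomials of degree less than $d$ and satisfies

$$\sum_\zeta|\phi(\zeta)|=1,\qquad\sum_\zeta\phi(\zeta)p(\zeta)>\tfrac13.$$

Put $\lambda_v(u)=2^{-n}\phi(\zeta(u,v))$. For fixed $v$, each $\zeta$ arises from $2^n$ strings $u$. So $\lambda_v$ has sum $0$ and $\ell_1$ norm $1$, and

$$\mathbb E_v\sum_u\lambda_v(u)F(u,v)>\tfrac13.\tag{3}$$

Let $H(u)$ be any function with values in $[-1,1]$, and let $\hat H$ denote its Fourier coefficients. Put $a_T=\sum_\zeta\phi(\zeta)\prod_{i\in T}(2\zeta_i-1)$. Then $|a_T|\le1$, and $a_T=0$ for $|T|<d$. Since $2\zeta_i-1=\xi_iu_{ij_i}$, we have

$$\sum_u\lambda_v(u)H(u)=\sum_{|T|\ge d}a_T\,\hat H\big(\{(i,j_i):i\in T\}\big)\prod_{i\in T}\xi_i .$$

Square this expression and average over $v$. Averaging over the signs $\xi_i$ removes the cross terms. Averaging over the indices $j_i$ gives each squared Fourier coefficient a weight of at most $2^{-d}$. Parseval's identity and Cauchy–Schwarz now give

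$$\mathbb E_v\Big|\sum_u\lambda_v(u)H(u)\Big|\le2^{-d/2}.\tag{4}$$

Write $\lambda_v=(\mu_v^+-\mu_v^-)/2$, where $\mu_v^\pm$ are probability distributions. Consider two experiments, in which all $M$ profiles are drawn independently from $\mu_v^+$ or from $\mu_v^-$, respectively. Let $D_v$ be the total variation distance between the analyst's two views. We may truncate the estimate to $[0,1]$. Accuracy and (3) then give

$$\mathbb E_vD_v\ge\tfrac23-\tfrac2{10}>\tfrac13.$$

For a fixed public string the messages are independent. So the distance between the two views is at most $\sum_i\sum_\sigma|\sum_u\lambda_v(u)A_i(\sigma\mid u)|$. By (4) and privacy, its average over $v$ is at most

$$2^{-d/2}\sum_i\sum_\sigma\max_uA_i(\sigma\mid u)\le2^{-d/2}M(1+\epsilon).$$

Averaging over the public string gives $M\ge2^{d/2}/(3+3\epsilon)$. ■

## C Proof of Theorem 4.5

**The quantum protocol limits disjointness.** Assume $m(F)\ge4$, and reduce the error to $1/10$ by repetition. The matrix of acceptance probabilities has $\gamma_2$ norm at most $2^{O(Q+1)}$ [14]. By Grothendieck's inequality, it is a combination of rank-one sign matrices whose coefficients have absolute sum $2^{O(Q+1)}$.

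By (3), its correlation with $\lambda$ is at least $1/3-1/10$. By (4), this correlation is at most $2^{O(Q+1)-d/2}$. Hence $m(F)=O((Q+1)^2)$, which is Razborov's bound [18].

Now balance the formula, so that $h=O(\log k)$. By Lemma 4.2, $s$ and $b$ are bounded by a polynomial in $Q+1$ that depends only on $w$. By Lemma 3.1, it suffices to decide $F$ by asking for the classes of at most $K^2$ nodes, where $K=2bs^2h^2+1$.

**Every input has a small certificate.** We adapt Nisan's argument [16]. Fix $z$, and start with the empty crown $T$. As long as some flipping twin edit of $z$ avoids $T$, choose one whose node set $B$ is minimal under inclusion. Add $B$ and all its ancestors to $T$.

By minimality, every node of $B$ changes state, so $B$ contains no leaves. In the edited input, restoring any one node of $B$ is a flipping twin edit. Hence $|B|\le s$.

The chosen sets are disjoint, and a later set contains no ancestor of a node in an earlier set. Each chosen set has at most $s(h-1)$ proper ancestors. So each edit is independent of all but at most $s(h-1)$ earlier edits. Greedy coloring divides the edits into at most $sh$ independent families, each of size at most $b$. Each edit adds at most $sh$ nodes, so in the end $|T|\le bs^2h^2$.

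The *certificate* of $z$ lists its classes on $T\cup\partial T$, which has at most $K$ nodes. If another input has the same classes on $\partial T$, then its states there form a twin edit of $z$ that avoids $T$. So it has the same output as $z$.

**Opposite certificates disagree at a common node.** Suppose that the certificates of $z$ and $z'$, with crowns $T$ and $T'$, agree on all their common nodes. Every node $\nu\in\partial(T\cap T')$ appears in both certificates, and it lies in $\partial T$ or in $\partial T'$.

Build an input $z''$ as follows. Below each such $\nu$, copy $z$ if $\nu\in T$, and copy $z'$ otherwise. Then $z''$ has the classes of $z$ on $\partial T$ and the classes of $z'$ on $\partial T'$. Hence $F(z)=F(z'')=F(z')$.

**The protocol.** We follow [4]. For $K$ rounds, choose the certificate of a $1$-input that is consistent with all answers so far, if there is one, and ask for the classes of its nodes. Output $1$ exactly when a consistent certificate of a $1$-input remains at the end.

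If $F(z)=1$, then the certificate of $z$ always remains consistent. If $F(z)=0$, then each chosen certificate disagrees with that of $z$ at a node not yet asked about. So each round reveals a new node of the certificate of $z$, and after $K$ rounds no certificate of a $1$-input is consistent. This uses at most $K^2$ class queries.

Finally, each of the $n$ equality tests can be replaced by a comparison of $O(\log2n)$ public random parities of the keys. A union bound gives the randomized protocol. ■
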